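\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[b5paper]{geometry}
\usepackage{array,amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{fact}[thm]{Fact}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Th}{\operatorname{Th}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\Cyc}{\mathrm{Cyc}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fX}{\mathfrak{X}}

\title{Degrees of Incompleteness for Global Consequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A correspondence theorem says on which frames a global inference is valid. We ask how far these frames determine the inference. We study systems of global rules over $\mathbf{K}$, each rule having finitely many premises and finitely many conclusions, or equivalently, normal logics with the universal modality. We prove that such a system shares its Kripke frames either with no other system or with continuum many. The first case occurs exactly when the system is Kripke complete and axiomatizable by Jankov rules. This counterpart of Blok's dichotomy holds likewise for finite frames and for neighbourhood frames. Its dividing line differs from Blok's: $\mathbf{K}$ is the only normal logic whose global consequence is determined by its frames, a Jankov rule can be incomplete, and it is undecidable whether a finitely axiomatized system is determined by its frames. If only single-conclusion systems are counted, the criterion for uniqueness stays the same. In that setting we obtain continuum many systems under additional hypotheses, for instance whenever there is a theorem outside $\mathbf{K}$.
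\end{abstract}

\section{Introduction}

Given finite sets of modal formulas $\Gamma$ and $\Delta\neq\emptyset$, a model \emph{refutes} the rule $\Gamma/\Delta$ if each member of $\Gamma$ is true at all its worlds and each member of $\Delta$ is false at some world. The rule is \emph{valid} on a frame if no model on the frame refutes it. When $\Delta$ is a singleton, this is global consequence from finitely many premises. Wen \cite{Wen} found the first-order conditions that correspond to the rules $\Diamond^{i}\Box^{j}p/\Box^{k}\Diamond^{l}p$, and asked how frame definability by global consequence compares with that by the universal modality. Correspondence leads from rules to frames. This paper studies the way back, for both formalisms: how many systems of rules have the same frames as a given one, and which rules do they all share?

For local consequence, that is, for normal logics, this number is the \emph{degree of incompleteness} introduced by Fine \cite{Fine}. Blok \cite{Blok} proved that a consistent logic has degree $1$ if it is a join of splittings of the lattice of normal logics, and degree $2^{\aleph_0}$ otherwise (see \cite[Section 10.5]{CZ}). The logics of degree $1$ have the finite model property, and Takahashi \cite{Tak1} showed that having degree $1$ is decidable for finitely axiomatized logics. The dichotomy has been extended to neighbourhood and algebraic semantics \cite{Chagrova,Litak,HL} and to tense logics \cite{Chen}. Its version for finite frames fails above $\mathbf{K4}$ \cite{BBM}. For rules, the closest work we know is \cite{Jerabek,BBI}, on canonical and Jankov rules, and \cite{Tak2}, which proves the finite model property for systems axiomatized by Jankov rules of cycle-free frames.

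Blok's classification does not carry over to rules. The logic $\mathbf{KD}$ has degree $1$, so any normal logic whose frames are the serial ones proves $\Diamond\top$. Now consider the rule
\[
p\leftrightarrow\Box\Diamond p\;/\;\Diamond\top .
\]
On any frame the monotone operation $\Box\Diamond$ has a fixed point, so this rule too is valid exactly on the serial frames. But it does not yield $\Diamond\top$. On the frame $\mathbb{N}$, where $n+1$ sees $n$, the only fixed point is the set of even numbers. So the algebra of finite and cofinite subsets of $\mathbb{N}$ validates the rule and refutes $\Diamond\top$. (This use of finite and cofinite sets goes back to Thomason \cite{Thomason}.)

Our main result, Theorem~\ref{thm:main}, is that among systems of multiple-conclusion rules the degree is again $1$ or $2^{\aleph_0}$. It is $1$ exactly for the complete systems that are axiomatizable by Jankov rules. Moreover, the rules shared by all systems with given frames are just the consequences of the Jankov rules of the missing finite frames. The proof has to work below arbitrary global premises, which may forbid any fixed gadget. We therefore build everything from the types of a given countermodel.

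We assume basic modal logic, including filtrations and descriptive frames \cite{BRV}. The basic modal language $\mathcal{L}_{\Box}$ has countably many variables, and \emph{algebra} means normal modal algebra. An algebra is \emph{complete} if it is complete as a lattice. We write $\fF^{+}$ for the algebra of all subsets of a frame $\fF$, and $\fM^{+}$ for the algebra of truth sets of a model $\fM$. In a frame $(W,R)$, we say that $x$ \emph{sees} the members of $R(x)$, and $R^{n}[W]$ is the set of endpoints of paths of length $n$. We write $x\equiv_{n}y$ if $x$ and $y$ agree on all formulas of modal depth at most $n$.

Section~\ref{sec:rules} collects standard facts. Section~\ref{sec:dichotomy} proves the dichotomy. Section~\ref{sec:single} counts single-conclusion systems only; there we characterize degree $1$, but obtain degree $2^{\aleph_0}$ only under additional hypotheses. Section~\ref{sec:app} gives applications, including the undecidability of having degree $1$. Section~\ref{sec:end} compares the local and global results and states what is left open.

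\section{Relationship Between Rules, Algebras and Frames}\label{sec:rules}

\begin{defn}
An algebra \emph{validates} $\Gamma/\Delta$ if every valuation sending all of $\Gamma$ to $1$ sends some member of $\Delta$ to $1$. The set of rules valid in an algebra or class of algebras $\mathsf{A}$ is denoted by $\Th(\mathsf{A})$. A \emph{system} is a set of rules of this form. A set of rules \emph{axiomatizes} the least system containing it.
\end{defn}

Systems can also be described syntactically, as finitary multiple-conclusion consequence relations over $\mathbf{K}$ \cite{Jerabek,Kracht}. A frame $\fF$ validates the same rules as $\fF^{+}$. Since $\Delta\neq\emptyset$, the one-element algebra validates every rule.

\begin{fact}\label{fact:basic}\leavevmode
\begin{enumerate}
\item For any valuation $v$ in a nontrivial algebra $\fA$, there are a model $\fM$ and an embedding $\fM^{+}\to\fA$ sending the truth set of each $\varphi$ to $v(\varphi)$.
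\item For any systems $\bS$ and $\bS'$, an algebra that validates $\bS\cap\bS'$ validates $\bS$ or $\bS'$.
\item Let $\fM=(W,R,V)$ be a model in which all but finitely many variables are false everywhere. If for some $h$ the worlds in $R^{h}[W]$ have only finitely many theories, then $\fM^{+}$ is finite.
\end{enumerate}
\end{fact}

\begin{proof}
Item (1) is the J\'onsson--Tarski theorem. For (2), an algebra that refutes $\Gamma/\Delta\in\bS$ and $\Gamma'/\Delta'\in\bS'$, written in disjoint variables, refutes $\Gamma\cup\Gamma'/\Delta\cup\Delta'\in\bS\cap\bS'$. For (3), the theory of a world is determined by the variables true at it and the set of theories of its successors. So by downward induction on $k\le h$, the worlds in $R^{k}[W]$ have finitely many theories.
\end{proof}

Let $\mathbf{K}_{A}$ be the minimal logic with the universal modality $A$, given by the $\mathbf{S5}$ axioms for $A$ and $Ap\to\Box p$. The following is well known.

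\begin{prop}[cf.\ \cite{GP,Jerabek}]\label{prop:universal}
Translating $\Gamma/\Delta$ as $A\bigwedge\Gamma\to\bigvee_{\delta\in\Delta}A\delta$ induces a bijection between systems and normal extensions of $\mathbf{K}_{A}$. Two systems have the same frames iff the corresponding logics do.
\end{prop}

\begin{proof}
The subdirectly irreducible algebras for $\mathbf{K}_{A}$ are the nontrivial modal algebras expanded by $A1=1$ and $Aa=0$ for $a\neq1$. In them a rule is valid iff its translation is. Conversely, by distinguishing cases on subformulas $A\psi$, any equation $\varphi=1$ is equivalent in them to a Boolean combination of equations without $A$. Its conjunctive normal form is a finite set of rules, with $\bot$ in place of an empty conclusion. As a logic is determined by its subdirectly irreducible algebras, we get the bijection. Finally, every frame for $\mathbf{K}_{A}$ is a disjoint union of frames on which $A$ is universal.
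\end{proof}

\begin{defn}[cf.\ \cite{Jerabek,BBI}]
The \emph{Jankov rule} $\chi(\fF)$ of a finite frame $\fF=(W,R)$ has the conclusions $\neg p_{w}$ for $w\in W$, and the premises
\[
\begin{gathered}
\textstyle\bigvee_{w}p_{w},\qquad\neg(p_{w}\land p_{u})\ \text{ if }w\neq u,\\
p_{w}\to\Diamond p_{u}\ \text{ if }Rwu,\qquad p_{w}\to\neg\Diamond p_{u}\ \text{ if not }Rwu.
\end{gathered}
\]
For a system $\bS$, let $\bS^{J}$ be the system axiomatized by the rules $\chi(\fF)$, where $\fF$ is finite and does not validate $\bS$.
\end{defn}

An algebra refutes $\chi(\fF)$ iff $\fF^{+}$ embeds in it. Since every nontrivial finite algebra is isomorphic to some $\fF^{+}$, we have the following fact.

\begin{fact}\label{fact:jankov}
An algebra validates $\bS^{J}$ iff all its finite subalgebras validate $\bS$. Hence $\bS^{J}\subseteq\bS$. The system $\bS^{J}$ depends only on the finite frames of $\bS$, and $\bS$ is axiomatizable by Jankov rules iff $\bS=\bS^{J}$.
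\end{fact}

\section{Global Dichotomy}\label{sec:dichotomy}

We want to weaken a system without giving it new frames. The following notion describes the algebras that can be used for this.

\begin{defn}
An algebra $\fB$ is \emph{safe} for $\bS$ if every algebra that validates $\Th(\fB)$ and is a homomorphic image of a complete algebra also validates $\bS$.
\end{defn}

From here through Lemma~\ref{lem:cycles}, fix a system $\bS$ and a rule $\rho=\Gamma/\Delta$ in $\bS\setminus\bS^{J}$. We construct continuum many safe algebras that refute $\rho$.

By Fact~\ref{fact:basic}(1), some model $\fX=(X,R,V)$ refutes $\rho$, makes all variables outside $\rho$ false everywhere, and is such that $\fX^{+}$ validates $\bS^{J}$. By Fact~\ref{fact:jankov}, $\fX^{+}$ is infinite. Put $X_{n}=R^{n}[X]$. These sets decrease, are closed under successors, and are nonempty by Fact~\ref{fact:basic}(3).

Let $\Sigma$ be the set of subformulas of $\rho$. The \emph{type} $\tp(x)$ of $x\in X$ is the set of formulas in $\Sigma$ true at $x$. There are finitely many types, so there are a number $h$ and a nonempty set $M$ with
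\[
\{\tp(x)\mid x\in X_{n}\}=M\quad\text{for all }n\ge h.
\]
Put $m=|M|$. We make $M$ a frame by taking the least filtration of $X_{h}$: $t$ sees $t'$ iff some world in $X_{h}$ of type $t$ sees a world of type $t'$. Each $t\in M$ occurs in $X_{h+1}$, so it has a predecessor in $M$. Hence $M$ contains a cycle $t_{0},\ldots,t_{\ell-1}$ with $1\le\ell\le m$, where $t_{i}$ sees $t_{i+1\bmod\ell}$. Fix one.

We now add worlds to $\fX$, assigning to each a type in $M$. A set $Z$ of worlds \emph{fits} a type $t$ if, for all $\Box\psi\in\Sigma$, we have $\Box\psi\in t$ iff $\psi\in\tp(z)$ for all $z\in Z$.

\begin{defn}\label{def:model}
Given a set $I$ of primes greater than $m$, the model $\mathfrak{Y}_{I}$ consists of $\fX$ and the following new worlds.
\begin{enumerate}
\item The frame $M$, with $\tp(t)=t$.
\item The set $C$ of worlds $c_{q,j}$ for $q\in I$ and $j\in\mathbb{Z}_{q\ell}$. The world $c_{q,j}$ has type $t_{j\bmod\ell}$. It sees $c_{q,j+1}$ and the successors of $t_{j\bmod\ell}$ in $M$.
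\item The worlds $\langle t,Z\rangle$ produced by the recursion
\[
\begin{aligned}
U_{0}&=X_{h}\cup M\cup C,\\
U_{k+1}&=U_{k}\cup\{\langle t,Z\rangle\mid t\in M,\ Z\subseteq U_{k},\ Z\text{ fits }t\}.
\end{aligned}
\]
The world $\langle t,Z\rangle$ has type $t$ and sees exactly the members of $Z$.
\end{enumerate}
A variable of $\rho$ is true at $y$ iff it belongs to $\tp(y)$. Each $c\in C$ has a fresh variable true only at $c$. All other variables are false everywhere. Put $U=\bigcup_{k}U_{k}$, $Y=X\cup U$ and $\fB_{I}=\mathfrak{Y}_{I}^{+}$.
\end{defn}

We keep $R$ for the relation on $Y$. For every $y$, the set $R(y)$ fits $\tp(y)$. By induction on $\psi\in\Sigma$, it follows that $\psi$ is true at $y$ iff $\psi\in\tp(y)$. So $\mathfrak{Y}_{I}$ refutes $\rho$. Note also that $X$, $M$, $M\cup C$ and all $U_{k}$ are closed under successors, and that $R^{h}[Y]\subseteq U$.

The point of the third clause is that any world of $U$ can be attached far below a world without changing it up to a given modal depth.

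\begin{lem}\label{lem:graft}
Let $P$ be $X_{h}$ or $M$. If $b\in\fB_{I}$ and $P\subseteq b\subseteq\Box b$, then $U\subseteq b$.
\end{lem}

\begin{proof}
Let $b$ be the truth set of a formula of depth $n$, and let $z\in U$. There is a path $y_{0},\ldots,y_{n+1}$ in $P$ with $\tp(y_{n+1})=\tp(z)$. For $X_{h}$ this holds because $\tp(z)$ occurs in $X_{h+n+1}$, and for $M$ because every member of $M$ has a predecessor in $M$. Put
\[
y'_{n+1}=z,\qquad y'_{i}=\langle\tp(y_{i}),R(y_{i})\cup\{y'_{i+1}\}\rangle\quad(i\le n).
\]
These worlds exist, since $y'_{i+1}$ has the type of $y_{i+1}\in R(y_{i})$. For $i\le n$, the worlds $y'_{i}$ and $y_{i}$ agree on all variables. By downward induction, $y'_{i}\equiv_{n-i}y_{i}$. Hence $y'_{0}\in b$. Since $b$ is closed under successors, $z\in b$.
\end{proof}

\begin{lem}\label{lem:finite}
$\fB_{I}$ validates $\bS^{J}$.
\end{lem}

\begin{proof}
The map $a\mapsto a\cap X$ is a homomorphism from $\fB_{I}$ to $\fX^{+}$. By Fact~\ref{fact:jankov}, it suffices to show that it is injective on each finite subalgebra $\mathfrak{D}$. Suppose $X\subseteq a\in\mathfrak{D}$. Since $\mathfrak{D}$ is finite, it contains $b=\bigcap_{n\ge0}\Box^{n}a$. We have $X\subseteq b\subseteq\Box b$, so $U\subseteq b$ by Lemma~\ref{lem:graft}. Thus $a=Y$.
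\end{proof}

For $n\ge2$, a formula $\alpha$, and fresh variables $x_{i}$ with $i\in\mathbb{Z}_{n}$, put
\[
\Cyc_{n}(\alpha)=\{\neg(x_{i}\land x_{j})\mid i\neq j\}\cup\{x_{i}\land\alpha\to\Diamond x_{i+1}\mid i\in\mathbb{Z}_{n}\}.
\]

\begin{lem}\label{lem:safe}
$\fB_{I}$ is safe for $\bS$.
\end{lem}

\begin{proof}
Let $\alpha$ be any formula valid on the frame $M$. Writing $x$ for $x_{0}\lor\cdots\lor x_{m}$, consider the rule
\begin{equation}\label{eq:rule}
\Cyc_{m+1}(\alpha),\ \neg\alpha\to x,\ \Diamond x\to x\;/\;\Box^{h}\alpha .
\end{equation}
This rule is valid in $\fB_{I}$. Indeed, take a valuation that makes its premises true everywhere. As $M$ is a generated subframe, $\alpha$ holds throughout $M$. If $x$ held somewhere in $M$, then $M$ would meet all the $m+1$ disjoint sets $x_{i}$, which is impossible. So $\neg x$ holds throughout $M$. Since $\neg x\to\Box\neg x$ holds everywhere, Lemma~\ref{lem:graft} shows that $\neg x$, and hence $\alpha$, holds throughout $U$. As $R^{h}[Y]\subseteq U$, the conclusion holds everywhere.

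Next we show that in a complete algebra the premises of (\ref{eq:rule}) can be satisfied whatever value $a$ the formula $\alpha$ has. Consider the tuples $(b_{i})_{i\in\mathbb{Z}_{m+1}}$ of pairwise disjoint elements such that $\neg a\le b_{0}$ and $b_{i}\land a\le\Diamond b_{i+1}$ for all $i$, ordered componentwise. One of them is $(\neg a,0,\ldots,0)$. The join of a nonempty chain of such tuples is again such a tuple, because meets distribute over arbitrary joins and $\Diamond$ is monotone. By Zorn's lemma there is a maximal tuple. Let $b$ be the join of its components. If $\Diamond b\not\le b$, then $e=\Diamond b_{i+1}\land\neg b$ is nonzero for some $i$, and replacing $b_{i}$ by $b_{i}\lor e$ gives a larger tuple. So $\Diamond b\le b$, as required. The property just proved passes to homomorphic images, since any $a$ can be lifted.

Now let $\fE$ be a nontrivial homomorphic image of a complete algebra, and suppose that $\fE$ validates $\Th(\fB_{I})$. By the last two paragraphs, $\Box^{h}\alpha$ is valid in $\fE$ for every $\alpha$ valid on $M$. By Fact~\ref{fact:basic}(1), a finitely generated subalgebra of $\fE$ is isomorphic to $\fM^{+}$ for a model $\fM=(W,R,V)$ in finitely many variables. All worlds in $R^{h}[W]$ satisfy all formulas valid on $M$. Up to equivalence on the finite frame $M$, there are only finitely many formulas in these variables. So these worlds have finitely many theories, and $\fM^{+}$ is finite by Fact~\ref{fact:basic}(3).

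By Lemma~\ref{lem:finite}, $\fE$ validates $\bS^{J}$. Hence all its finitely generated subalgebras, being finite, validate $\bS$. Therefore $\fE$ validates $\bS$.
\end{proof}

It remains to recover $I$ from the rules of $\fB_{I}$. Although $\fX$ may contain cycles of all lengths, only those in $C$ can be detected.

\begin{lem}\label{lem:cycles}
Let $q>m$ be prime. If $q\in I$, some valuation in $\fB_{I}$ makes $\Cyc_{q}(\top)$ true everywhere and sends $x_{0}$ to a nonempty subset of $C$. If $q\notin I$, every valuation in $\fB_{I}$ that makes $\Cyc_{q}(\top)$ true everywhere sends $x_{0}$ to $\emptyset$.
\end{lem}

\begin{proof}
If $q\in I$, send $x_{i}$ to $\{c_{q,j}\mid j\equiv i\pmod q\}$. This set is defined by a finite disjunction of the fresh variables.

Let $q\notin I$, and suppose that $\Cyc_{q}(\top)$ holds everywhere and $x_{0}$ somewhere. From any world in any $x_{i}$ there starts an infinite path running through $x_{i},x_{i+1},x_{i+2},\ldots$ in turn. Call such a path cyclic. Following one for $h$ steps, we find $y\in U$ lying in some $x_{i}$. Let the value of this $x_{i}$ be defined in $\mathfrak{Y}_{I}$ by a formula of depth $n$.

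For $z\in C$ put $z^{k}=z$ for all $k$. For $z\in U\setminus C$ put
\[
z^{0}=\tp(z)\in M,\qquad z^{k+1}=\langle\tp(z),\{u^{k}\mid u\in R(z)\}\rangle.
\]
By induction on $k$, the world $z^{k}$ exists, lies in $U_{k}$, has the type of $z$, and satisfies $z^{k}\equiv_{k}z$. So $y^{n}$ lies in $x_{i}$. A cyclic path from $y^{n}$ is inside $M\cup C$ after $n$ steps. It cannot enter $M$, for it would stay there and visit at least $q>m$ different worlds. So it eventually runs around a cycle of length $q'\ell$ in $C$, with $q'\in I$. Then $q$ divides $q'\ell$. This is impossible, as $q\neq q'$ and $q>\ell$.
\end{proof}

We state the theorem for several semantics at once.

\begin{defn}
Let $\mathsf{C}$ be a class of algebras, and let $\mathsf{C}(\bS)$ be the class of its members that validate $\bS$. The system $\bS$ is \emph{$\mathsf{C}$-complete} if $\bS=\Th(\mathsf{C}(\bS))$. Its \emph{$\mathsf{C}$-degree} is the number of systems $\bS'$ with $\mathsf{C}(\bS')=\mathsf{C}(\bS)$. When $\mathsf{C}$ consists of the algebras $\fF^{+}$ of all frames, we say \emph{Kripke complete} and \emph{degree}.
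\end{defn}

\begin{thm}\label{thm:main}
Let $\mathsf{C}$ be a class of complete algebras that contains $\fF^{+}$ for every finite frame $\fF$, and let $\bS$ be any system.
\begin{enumerate}
\item If $\bS$ is $\mathsf{C}$-complete and axiomatizable by Jankov rules, its $\mathsf{C}$-degree is $1$. Otherwise its $\mathsf{C}$-degree is $2^{\aleph_0}$.
\item The intersection of all systems $\bS'$ with $\mathsf{C}(\bS')=\mathsf{C}(\bS)$ is $\bS^{J}$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $\bS^{*}=\Th(\mathsf{C}(\bS))$, so that $\mathsf{C}(\bS^{*})=\mathsf{C}(\bS)$. Any $\bS'$ with $\mathsf{C}(\bS')=\mathsf{C}(\bS)$ has the same finite frames as $\bS$. Hence
\[
\bS^{J}=(\bS')^{J}\subseteq\bS'\subseteq\bS^{*}.
\]
If $\bS$ is $\mathsf{C}$-complete and axiomatizable by Jankov rules, the two ends coincide, and both claims follow.

Otherwise $\bS^{J}\neq\bS^{*}$. Take any $\rho=\Gamma/\Delta$ in $\bS^{*}\setminus\bS^{J}$ and apply the construction to $\bS^{*}$ and $\rho$. Put $\bS_{I}=\bS^{*}\cap\Th(\fB_{I})$. A member of $\mathsf{C}$ that validates $\bS_{I}$ validates $\bS^{*}$ or $\Th(\fB_{I})$, by Fact~\ref{fact:basic}(2). By Lemma~\ref{lem:safe}, it validates $\bS^{*}$ in either case. So $\mathsf{C}(\bS_{I})=\mathsf{C}(\bS)$. Since $\rho\notin\bS_{I}$ and $\rho$ was arbitrary, this proves (2).

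For each prime $q>m$, the rule
\[
\Gamma\cup\Cyc_{q}(\top)\;/\;\Delta\cup\{\neg x_{0}\},
\]
where the $x_{i}$ do not occur in $\rho$, is a weakening of $\rho$. So it belongs to $\bS^{*}$. By Lemma~\ref{lem:cycles}, it is valid in $\fB_{I}$ iff $q\notin I$. Thus the $2^{\aleph_0}$ systems $\bS_{I}$ are pairwise distinct. There cannot be more systems, as the set of rules is countable.
\end{proof}

The theorem covers Kripke frames, finite frames, and normal neighbourhood frames, whose algebras are the complete atomic ones. With Proposition~\ref{prop:universal} it gives the following corollary.

\begin{cor}
In the lattice of normal extensions of $\mathbf{K}_{A}$, every logic has degree of Kripke incompleteness $1$ or $2^{\aleph_0}$. The degree is $1$ iff the logic is Kripke complete and axiomatizable by translations of Jankov rules.
\end{cor}

\section{Single Conclusions}\label{sec:single}

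Call a system \emph{single-conclusion} if it is axiomatizable by rules of the form $\Gamma/\psi$. These systems correspond to the quasivarieties of modal algebras, and to the finitary substitution-invariant consequence relations that extend the global consequence of $\mathbf{K}$ \cite{Kracht}. Theorem~\ref{thm:main} applies to them, but the systems it counts may need several conclusions. So for single-conclusion $\bS$, let $\deg_{1}(\bS)$ be the number of single-conclusion systems with the same frames as $\bS$.

From now on $\bS^{*}$ is the set of rules valid on all frames of $\bS$. If $\bS$ is single-conclusion, so is $\bS^{*}$. For the frames of $\bS$ are closed under disjoint unions, and a disjoint union of models refuting the rules $\Gamma/\delta$, $\delta\in\Delta$, refutes $\Gamma/\Delta$.

Given an algebra $\fB$, let $\bS[\fB]$ be the system axiomatized by the single-conclusion rules in $\bS^{*}\cap\Th(\fB)$. It is contained in $\bS^{*}\cap\Th(\fB)$, so it has no other single-conclusion rules.

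\begin{lem}\label{lem:single}
If $\bS$ is single-conclusion and $\fB$ is safe for $\bS^{*}$, then $\bS[\fB]$ has the same frames as $\bS$.
\end{lem}

\begin{proof}
Every frame of $\bS$ validates $\bS^{*}\supseteq\bS[\fB]$. Conversely, let $\fF$ validate $\bS[\fB]$. The algebras that validate $\bS^{*}\cap\Th(\fB)$ are closed under ultraproducts and subalgebras. By Mal'cev's description of quasivarieties \cite[Theorem V.2.25]{BS}, $\fF^{+}$ is a subdirect product of such algebras. Each factor validates $\bS^{*}$ or $\Th(\fB)$, and is a homomorphic image of the complete algebra $\fF^{+}$. By safety, each factor validates $\bS^{*}$. Subdirect products preserve single-conclusion rules, so $\fF$ validates $\bS$.
\end{proof}

\begin{thm}\label{thm:single}
Let $\bS$ be a single-conclusion system. Then $\deg_{1}(\bS)=1$ iff $\bS$ is Kripke complete and axiomatizable by Jankov rules. Moreover, $\deg_{1}(\bS)=2^{\aleph_0}$ if $\bS^{*}$ contains a rule $\Gamma/\psi$ satisfying one of the following conditions.
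\begin{enumerate}
\item[(a)] Some frame refutes $\Gamma/\psi$, and some substitution turns all members of $\Gamma$ into theorems of $\mathbf{K}$.
\item[(b)] For no $n$ is $\Gamma/\Box^{n}\psi$ in $\bS^{J}$.
\end{enumerate}
\end{thm}

\begin{proof}
If $\bS^{J}=\bS^{*}$, then $\deg_{1}(\bS)=1$ by Theorem~\ref{thm:main}. Otherwise $\bS^{*}\setminus\bS^{J}$ contains a single-conclusion rule. Apply Section~\ref{sec:dichotomy} to $\bS^{*}$ and this rule. By Lemmas~\ref{lem:safe} and \ref{lem:single}, $\bS^{*}$ and $\bS[\fB_{\emptyset}]$ are two different single-conclusion systems with the frames of $\bS$.

(a) Let $\fF$ refute $\Gamma/\psi$. Consider the frame $\mathbb{N}$ in which $n+1$ sees $n$. For a set $I$ of odd primes, let $\mathfrak{P}_{I}$ be the algebra of those subsets of $\mathbb{N}$ that are eventually periodic with a period all of whose prime factors lie in $I$. For a prime $q$ and a fresh variable $x$, put
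\[
\varepsilon_{q}:=x\leftrightarrow(\Box\bot\lor\Diamond^{q}x).
\]
By the Knaster--Tarski theorem, $\varepsilon_{q}=1$ has a solution in every complete algebra, and hence in every homomorphic image of one. On $\mathbb{N}$ its only solution is the set of multiples of $q$, which lies in $\mathfrak{P}_{I}$ iff $q\in I$.

Thus $\fF^{+}\times\mathfrak{P}_{I}$ validates $\varepsilon_{2}/\bot$. No nontrivial homomorphic image of a complete algebra does, so $\fF^{+}\times\mathfrak{P}_{I}$ is safe for $\bS^{*}$. The rule $\Gamma,\varepsilon_{q}/\psi$ belongs to $\bS^{*}$. If $q\notin I$, it is vacuously valid in $\fF^{+}\times\mathfrak{P}_{I}$. If $q\in I$, it is refuted: solve $\varepsilon_{q}$ in both factors, refute $\Gamma/\psi$ in the first, and use the substitution to satisfy $\Gamma$ in the second. So the systems $\bS[\fF^{+}\times\mathfrak{P}_{I}]$ are pairwise distinct, and Lemma~\ref{lem:single} applies.

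(b) Note that $\Box^{n}\psi\neq1$ implies $\Box^{k}\psi\neq1$ for all $k\le n$. By first-order compactness, there is a valuation in an algebra for $\bS^{J}$ that sends all of $\Gamma$, but no $\Box^{n}\psi$, to $1$. Use it to obtain the model $\fX$ of Section~\ref{sec:dichotomy}, for the system $\bS^{*}$ and the rule $\Gamma/\psi$. Then $\psi$ fails somewhere in $X_{h}$, so some $t\in M$ omits $\psi$. Going backwards from $t$ in $M$, we reach a cycle. Take this cycle as $t_{0},\ldots,t_{\ell-1}$. Then $t$ is reachable from every world of $C$ in at most $m$ steps. For a prime $q>m$, the rule
\[
\Gamma,\ \Cyc_{q}(\top),\ x_{0}\to\textstyle\bigvee_{k\le m}\Diamond^{k}\neg\psi\;/\;\neg x_{0}
\]
follows from $\Gamma/\psi$, so it is in $\bS^{*}$. By Lemma~\ref{lem:cycles}, it is valid in $\fB_{I}$ iff $q\notin I$. So the systems $\bS[\fB_{I}]$ are pairwise distinct, and Lemma~\ref{lem:single} applies again.
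\end{proof}

The rule $\Box p/p$ defines the frames in which every world has a predecessor, called globally reflexive in \cite{Wen}. Above this rule the dichotomy holds without exception.

\begin{cor}\label{cor:reflexive}
Let $\bS$ be a single-conclusion system containing $\Box p/p$. The number of single-conclusion systems that contain $\Box p/p$ and have the same frames as $\bS$ is $1$ or $2^{\aleph_0}$.
\end{cor}

\begin{proof}
Suppose that one such system $\bS'$ differs from $\bS^{*}$, and take $\Gamma/\psi\in\bS^{*}\setminus\bS'$. Refute it in an algebra for $\bS'\supseteq\bS^{J}$. By $\Box p/p$, the refuting valuation sends no $\Box^{n}\psi$ to $1$. So we can use it in the proof of (b), and then $\fX^{+}$ validates $\Box p/p$.

It remains to see that $\fB_{I}$ validates $\Box p/p$, that is, $\Diamond b\neq\emptyset$ for all nonempty $b\in\fB_{I}$. If $b$ meets $X$, this follows from the same property of $\fX^{+}$. If $b$ contains $z\in U$, let $t$ be a predecessor of $\tp(z)$ in $M$. Then $\langle t,R(t)\cup\{z\}\rangle\in\Diamond b$.
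\end{proof}

\section{Applications}\label{sec:app}

\subsection{Global Correspondence}

The global consequence of a normal logic $\mathbf{L}$ gives the system axiomatized by the rules $\emptyset/\varphi$ for $\varphi\in\mathbf{L}$. The behaviour of $\mathbf{KD}$ in the introduction is typical.

\begin{cor}\label{cor:logics}
The system of $\mathbf{K}$ has degree $1$. The system of any other normal logic shares its frames with $2^{\aleph_0}$ single-conclusion systems.
\end{cor}

\begin{proof}
The system of $\mathbf{K}$ is axiomatized by the empty set, and is Kripke complete by Fact~\ref{fact:basic}(1). For the others, use Theorem~\ref{thm:single}(a) with $\Gamma=\emptyset$.
\end{proof}

The same happens to all nontrivial rules in Wen's correspondence theorem.

\begin{cor}
Let $\bS$ be axiomatized by $\Diamond^{i}\Box^{j}p/\Box^{k}\Diamond^{l}p$. Unless this rule is valid on all frames, $\deg_{1}(\bS)=2^{\aleph_0}$.
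\end{cor}

\begin{proof}
If $i=0$, substitute $\top$ for $p$ and use Theorem~\ref{thm:single}(a). Let $i\ge1$, and take a model refuting the rule. Add worlds $u_{0},u_{1},\ldots$ and $u_{\infty}$, at which only $p$ is true. Let every new world see $u_{\infty}$, let $u_{n+1}$ see $u_{n}$, and let $u_{0}$ see all old worlds. In the resulting model $\fM$, the premise holds everywhere, while each $\Box^{n}\Box^{k}\Diamond^{l}p$ fails somewhere.

By induction on formulas, each truth set has the same value at $u_{\infty}$ as at almost all $u_{n}$. If $a$ is a nonempty truth set with $u_{\infty}\notin a$, then each $\Diamond^{s}a$ contains finitely many $u_{n}$, while $\bigcup_{s}\Diamond^{s}a$ contains infinitely many. So $a$ generates an infinite subalgebra. Hence any finite subalgebra of $\fM^{+}$ has two elements. As $\fM$ is serial, it is the algebra of a reflexive point, which validates the rule. Thus $\fM^{+}$ validates $\bS^{J}$, and Theorem~\ref{thm:single}(b) applies.
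\end{proof}

\subsection{Systems of Degree One}

Blok's criterion does not mention completeness, because joins of splitting logics are always complete. In Theorem~\ref{thm:main} the completeness condition cannot be dropped.

\begin{fact}\label{fact:incomplete}
The Jankov rule of the two-element reflexive chain axiomatizes a Kripke incomplete system.
\end{fact}

\begin{proof}
An algebra refutes this Jankov rule iff it has an element $a\neq0$ with $\Diamond a=a$ and $\Diamond\neg a=1$. Every frame that validates the Jankov rule also validates
\[
p\to\Diamond p,\ p'\to\Box p',\ \Diamond p',\ \neg(p\land p')\;/\;\neg p.
\]
For in a model refuting the latter, the worlds from which a $p$-world is reachable would form such an $a$.

Now take the frame with worlds $w$, $u_{n}$ and $v_{n}$ for $n\in\mathbb{N}$. Every world sees $w$, $u_{n+1}$ sees $u_{n}$, $v_{n+1}$ sees $v_{n}$, and $v_{0}$ sees itself. The finite and cofinite sets form an algebra. It refutes the displayed rule, with $p$ true only at $v_{0}$ and $p'$ only at $w$. Suppose $\Diamond a=a$ and $\Diamond\neg a=1$ in this algebra. Then $w\notin a$, so by induction no $u_{n}$ is in $a$, and $a$ is finite. Since $v_{n}\in a$ implies $v_{n+1}\in a$, we get $a=\emptyset$. So the algebra validates the Jankov rule.
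\end{proof}

We now show that no effective criterion exists. To this end we construct a system of degree $1$ that can describe a grid.

Let $e_{1}=(1,0)$ and $e_{2}=(0,1)$. The letters $s,t,u,v$ range over $\mathbb{Z}_{2}^{2}$, and $s\sim t$ means $s-t\in\{e_{1},e_{2}\}$. The \emph{sides at $s$} are the four pairs $(s,s+e_{i})$ and $(s+e_{i},s+e_{1}+e_{2})$, for $i=1,2$.

Let $\mathfrak{K}$ be the following finite frame. It has worlds $k_{0},\ldots,k_{7}$, where $k_{j+1}$ sees $k_{j}$, and eight worlds $d_{s}$ and $r_{s}$. Each of these eight sees one $k_{j}$, a different one for each. In addition, $d_{s}$ sees $d_{t}$ for $t\sim s$, and $r_{s}$ sees all $d_{t}$. Each world of $\mathfrak{K}$ is defined by a variable-free formula: $k_{j}$ by $\Diamond^{j}\top\land\Box^{j+1}\bot$, and each of the others by $\Diamond^{8}\top\land\Diamond k_{j}$ for the appropriate $j$. We denote these formulas by the names of their worlds.

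Let $\kappa$ be the set of premises of $\chi(\mathfrak{K})$ with each $p_{w}$ replaced by the formula $w$. In a frame where $\kappa$ holds, each world satisfies exactly one of these formulas, its \emph{sort}, and the map to sorts is a bounded morphism into $\mathfrak{K}$. Worlds of the sorts $r_{s}$ are called \emph{roots}; no world sees a root. Let $\Pi_{t}$ consist of $\kappa$, $p\to d_{t}$ and, for all $v\sim u\sim t$,
\[
d_{u}\to\Diamond(d_{t}\land\neg p),\qquad
d_{v}\to\Diamond(d_{u}\land\Diamond p)\land\Diamond(d_{u}\land\neg\Diamond p).
\]

\begin{defn}
The system $\mathbf{G}$ is axiomatized by the rules
\begin{align*}
\Pi_{t}\;&/\;r_{s}\land\Diamond(d_{u}\land\Diamond p)\to\Box(d_{t}\to p),\tag{G1}\\
\Pi_{t},\ r_{t}\to\neg\Diamond p\;&/\;r_{s}\to\neg\Diamond p.\tag{G2}
\end{align*}
In (G1), $s$ is arbitrary and $(u,t)$ is a side at $s$. In (G2), $s$ and $t$ are arbitrary.
\end{defn}

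\begin{lem}\label{lem:G}
$\mathbf{G}$ is axiomatizable by Jankov rules and Kripke complete.
\end{lem}

\begin{proof}
Take a model in the one variable $p$ in which $\Pi_{t}$ holds everywhere. On the non-roots, the relation of having the same sort and agreeing on $p$ and $\Diamond p$ is a bisimulation. Indeed, there $p$ can hold only in the sort $d_{t}$, and $\Diamond p$ only in the sorts $d_{u}$ with $u\sim t$. A world of such a sort $d_{u}$ always sees $d_{t}\land\neg p$, and it sees $d_{t}\land p$ iff it satisfies $\Diamond p$. A non-root that sees the sort $d_{u}$ sees both $d_{u}\land\Diamond p$ and $d_{u}\land\neg\Diamond p$. By Fact~\ref{fact:basic}(3) with $h=1$, the algebra of the model is finite. So an algebra that refutes (G1) or (G2) has a finite subalgebra that does. Hence $\mathbf{G}=\mathbf{G}^{J}$.

For completeness, let $\rho\notin\mathbf{G}$. Take a descriptive frame $X$ whose algebra of clopen sets validates $\mathbf{G}$, with a clopen valuation refuting $\rho$. If $\kappa$ fails somewhere, then the underlying frame validates $\mathbf{G}$ vacuously, and we are done. So assume that $\kappa$ holds. Let $\Sigma$ consist of the subformulas of $\rho$ and $\kappa$.

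We add layered copies of $X$, in the spirit of Fine's treatment of uniform formulas \cite{FineNF}. Consider all maps $\pi:X\to X$ that have finite range and clopen fibres, and preserve the truth values of the formulas in $\Sigma$. Write $(\pi,0,x)$ for $\pi(x)$. For each $\pi$, each non-root $x$, and $n=1,2$, add a world $(\pi,n,x)$. It has the valuation of $x$ and sees the worlds $(\pi,n-1,y)$ for $y\in R(x)$. By induction, $(\pi,n,x)$ agrees with $x$ on $\Sigma$, and in particular has its sort. So the resulting frame $\fF$ refutes $\rho$, and all its roots lie in the generated subframe $X$.

Suppose that $\fF$ refutes (G1) or (G2) when $p$ denotes $P$. For (G1), some root of sort $r_{s}$ has a $d_{u}$-successor that sees some $x\in P$, and a $d_{t}$-successor $y\notin P$. Put $N=\{y\}$. For (G2), some root of sort $r_{s}$ sees some $x\in P$. Let $N$ be the set of all successors of roots of sort $r_{t}$; it is closed, being the $R$-image of a clopen set. In both cases $N$ is closed and disjoint from $P$. Moreover, any $P'\subseteq X$ that contains $x$, misses $N$, and makes $\Pi_{t}$ true throughout $X$ refutes the same rule on $X$.

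Choose a finite clopen partition of $X$ such that the formulas in $\Sigma$ are constant on each cell and the cell of $x$ misses $N$. Pick one point from each cell, taking $x$ from its own cell and a point of $N$ from each cell that meets $N$. Let $\pi$ send each cell to its chosen point, and put $P'=\pi^{-1}(P)$. Then $P'$ is clopen, contains $x$, and misses $N$. It satisfies $p\to d_{t}$, since $\pi$ preserves sorts. The two displayed formulas of $\Pi_{t}$ hold at a non-root $y$ under $P'$ because they hold under $P$ at $(\pi,1,y)$ and at $(\pi,2,y)$, respectively. At roots they are vacuous. So the clopen algebra of $X$ refutes a rule of $\mathbf{G}$, a contradiction. Hence $\fF$ validates $\mathbf{G}$.
\end{proof}

Given a finite set $\mathcal{T}$ of Wang tiles, let $\tau_{\mathcal{T}}$ be the rule in the variables $g$, $z$ and $p_{T}$ ($T\in\mathcal{T}$) with the conclusion $\neg r_{(0,0)}$ and the following premises.
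\begin{enumerate}
\item[(i)] $\kappa$, $\neg(g\land z)$, and $r_{s}\to\Box(d_{t}\to g)$ for all $s,t$.
\item[(ii)] For $v\sim u\sim t$, the formulas $d_{v}\to\Diamond(d_{u}\land\Diamond(d_{t}\land z))$ and
\[
d_{u}\to\Diamond(d_{t}\land\neg(g\lor z)\land\neg\Diamond(g\lor z)).
\]
\item[(iii)] $g\land d_{u}\to\Diamond(g\land d_{t})$ for $u\sim t$.
\item[(iv)] $g\to\bigvee_{T}p_{T}$, and $p_{T}\land d_{s}\to\Box(d_{s+e_{i}}\to\neg p_{T'})$ whenever $T'$ cannot follow $T$ in direction $e_{i}$.
\end{enumerate}

\begin{lem}\label{lem:tiles}
Some frame of $\mathbf{G}$ refutes $\tau_{\mathcal{T}}$ iff $\mathcal{T}$ tiles $\mathbb{N}^{2}$. If a finite frame of $\mathbf{G}$ refutes it, then $\mathcal{T}$ has a tiling that is periodic in both directions.
\end{lem}

\begin{proof}
$\Leftarrow)$ Build a frame as follows. It contains the chain $k_{0},\ldots,k_{7}$. Each $x\in\mathbb{N}^{2}$ is a world of sort $d_{x\bmod2}$ and sees $x+e_{1}$ and $x+e_{2}$. For each such $x$, there is a root of sort $r_{x\bmod2}$ that sees $x$, $x+e_{1}$, $x+e_{2}$ and $x+e_{1}+e_{2}$. There are three more worlds $a_{t},b_{t},z_{t}$ of each sort $d_{t}$. For $u\sim t$, every world of sort $d_{u}$ sees $a_{t}$ and $b_{t}$, and $a_{u}$ also sees $z_{t}$. Finally, every world outside the chain sees the $k_{j}$ that its sort sees. The assignment of sorts is a bounded morphism onto $\mathfrak{K}$, so $\kappa$ holds and the sorts are as stated.

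If $\Pi_{t}$ holds everywhere and $u\sim t$, then some world of sort $d_{u}$ satisfies $\neg\Diamond p$. So $p$ fails at $a_{t}$ and $b_{t}$. Hence a grid point of sort $d_{u}$ satisfies $\Diamond p$ only if its unique grid successor of sort $d_{t}$ satisfies $p$. This gives (G1). Every grid point of sort $d_{t}$ is seen by a root of sort $r_{t}$, which gives (G2). To refute $\tau_{\mathcal{T}}$, make $g$ true exactly on $\mathbb{N}^{2}$, make $z$ true exactly at the worlds $z_{t}$, and interpret the $p_{T}$ by a tiling. The worlds $a_{u}$ and $b_{t}$ witness (ii).

$\Rightarrow)$ Take a model that refutes $\tau_{\mathcal{T}}$ on a frame of $\mathbf{G}$. For a $g$-world $x$ of sort $d_{t}$, let $P_{x}$ consist of $x$ and the $z$-worlds of sort $d_{t}$. By (ii), $\Pi_{t}$ holds everywhere when $p$ denotes $P_{x}$. By (i), $x$ is the only $g$-world in $P_{x}$.

Let $H$ be the set of worlds of the sorts $d_{t}$ that are seen by roots. It is nonempty, since the conclusion fails, and it consists of $g$-worlds. Let $y\in H$ have sort $d_{s}$. By (G2) applied to $P_{y}$, some root $w$ of sort $r_{s}$ sees $y$. This root also sees worlds $y_{1},y_{2},y_{3}\in H$ of the sorts $d_{s+e_{1}}$, $d_{s+e_{2}}$, $d_{s+e_{1}+e_{2}}$.

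Let $(u,t)$ be a side at $s$, and let $x$ be a $g$-world of sort $d_{t}$ seen by a $d_{u}$-successor of $w$. By (G1) applied to $P_{x}$, every $d_{t}$-successor of $w$ equals $x$. Together with (iii), this shows that $y$ has exactly one $g$-successor $f_{i}(y)$ of sort $d_{s+e_{i}}$, namely $y_{i}$. It also shows that $f_{2}(y_{1})=y_{3}=f_{1}(y_{2})$. So $f_{1}$ and $f_{2}$ are commuting maps on $H$.

Choose for each world of $H$ a tile $T$ with $p_{T}$ true there. By (iv), placing at $(i,j)$ the tile of $f_{1}^{i}f_{2}^{j}(y)$ gives a tiling. If $H$ is finite, take $n\ge1$ with $f_{1}^{2n}=f_{1}^{n}$ and $f_{2}^{2n}=f_{2}^{n}$. Starting from $f_{1}^{n}f_{2}^{n}(y)$ in place of $y$, we get period $n$ in both directions.
\end{proof}

\begin{thm}\label{thm:undecidable}
The finitely axiomatized single-conclusion system $\mathbf{G}$ has degree $1$, is undecidable, and is not complete for its finite frames. It is undecidable whether a given finite set of single-conclusion rules axiomatizes a system of degree $1$, and likewise for $\deg_{1}$.
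\end{thm}

\begin{proof}
By Berger \cite{Berger}, it is undecidable whether a finite set of tiles can tile the plane, or equivalently $\mathbb{N}^{2}$, and there is a finite set $\mathcal{A}$ that tiles the plane but not periodically.

By Lemma~\ref{lem:G} and Theorem~\ref{thm:main}, $\mathbf{G}$ has degree $1$. By Lemmas~\ref{lem:G} and \ref{lem:tiles}, $\tau_{\mathcal{T}}\in\mathbf{G}$ iff $\mathcal{T}$ has no tiling. So $\mathbf{G}$ is undecidable. The rule $\tau_{\mathcal{A}}$ is not in $\mathbf{G}$, but is valid on all its finite frames.

The product set $\mathcal{T}\times\mathcal{A}$ has a tiling iff $\mathcal{T}$ has one, and it never has a periodic one. Let $\bS$ be axiomatized by (G1), (G2) and $\tau_{\mathcal{T}\times\mathcal{A}}$. It has the same finite frames as $\mathbf{G}$, so $\bS^{J}=\mathbf{G}^{J}=\mathbf{G}$. By Theorem~\ref{thm:main}, $\bS$ has degree $1$ iff $\bS=\mathbf{G}$, that is, iff $\mathcal{T}$ has no tiling. By Theorem~\ref{thm:single}, this is also equivalent to $\deg_{1}(\bS)=1$.
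\end{proof}

\section{Concluding Remarks}\label{sec:end}

The table compares the known results for normal logics \cite{Blok,Tak1} with those obtained here for systems of multiple-conclusion rules. In its second row, splittings are given by cycle-free frames for logics, and by Jankov rules for systems.

\begin{center}
\begin{tabular}{l|ll}
 & Local & Global\\
\hline
possible degrees & $1$, $2^{\aleph_0}$ & $1$, $2^{\aleph_0}$ (Thm.~\ref{thm:main})\\
all splittings are complete & yes & no (Fact~\ref{fact:incomplete})\\
degree of $\mathbf{KD}$ & $1$ & $2^{\aleph_0}$ (Cor.~\ref{cor:logics})\\
degree $1$ gives finite model property & yes & no (Thm.~\ref{thm:undecidable})\\
having degree $1$ is decidable & yes & no (Thm.~\ref{thm:undecidable})
\end{tabular}
\end{center}

We have not proved the full dichotomy for $\deg_{1}$. By Theorem~\ref{thm:single}, a system $\bS$ with $1<\deg_{1}(\bS)<2^{\aleph_0}$ would have to be of a special kind. Every rule $\Gamma/\psi$ in $\bS^{*}$ that is not valid on all frames would have premises that are not unifiable in $\mathbf{K}$, and some $\Gamma/\Box^{n}\psi$ would belong to $\bS^{J}$. Does such a system exist? It would also be useful to know which finite frames have Kripke complete Jankov rules, and whether this property of a frame is decidable.

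\end{document}
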